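# Leading Eigenpairs in Kernel Subspace Clustering at Arbitrary Sample-to-Dimension Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines the leading eigenvalues and eigenvectors of the kernel Laplacian proposed by Couillet and Kammoun for subspace clustering, when the sample size $n$ and the dimension $p$ grow at arbitrary relative rates. The class distributions are symmetric, satisfy a Poincaré inequality, and have covariance differences at most of critical order. The kernel is smooth and has zero slope at the typical distance. We show that every leading eigenvalue is asymptotically an explicit function of the matching eigenvalue of a population operator, and we compute the class means and covariances of the simple isolated eigenvectors. The formulas known for Gaussian data with $n\asymp p$ thereby extend to all these distributions and to all $n=o(p^2)$. At $n\asymp p^2$ they are replaced by new ones: the threshold moves, uninformative eigenvalues can detach, and the third derivative of the kernel can hide the classes.**

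## I. Introduction

Grouping zero-mean observations by their covariance is a basic task of unsupervised learning, and in large dimensions its success depends sharply on the kernel. Building on [2], Couillet and Kammoun [1] studied kernels $f(\|\bar x_i-\bar x_j\|^2)$ of the normalized data with $f'(2)=0$. For $k$ Gaussian classes and $n$ proportional to $p$, they found a semi-circle bulk and at most $k-1$ isolated eigenvalues, with explicit eigenvector alignments. A detailed analysis in the same regime appears in [3].

Proportional growth is a real restriction here. The kernel acts through the features $\bar x\bar x^{\mathsf T}$, whose dimension is of order $p^2$. Classes that differ by a bounded amount along a few directions are invisible to it when $n\asymp p$.

Several works go beyond proportional growth. For isotropic data, [4] gives the bulk and [5] the extreme eigenvalues of inner-product kernel matrices in polynomial regimes. For $n\asymp p^2$, [6] gives an operator norm equivalent and the bulk for one anisotropic population, built from independent variables that match eight Gaussian moments. In the same regime, [7] finds an informative spike for an XOR mixture with isotropic noise. The local laws of [8], [9] allow dependent coordinates. However, they require a common covariance, a sample size proportional to the feature dimension, and optimal concentration of quadratic forms, a rate that $\bar x\bar x^{\mathsf T}$ misses by a factor $\sqrt p$.

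We extend all three theorems of [1], for covariances of bounded norm, to arbitrary growth rates and to symmetric laws satisfying a Poincaré inequality. Neither independent coordinates nor matching moments are needed. The main difficulty is to exclude unexplained eigenvalues above the bulk. We do so with a barrier argument that descends from [10], [11], and whose regularization step is inspired by [12]. Our version handles anisotropy, indefinite forms, a deleted diagonal and all aspect ratios together. Proofs are in the Appendix.

## II. Main Results

Consider independent vectors $x_1,\ldots,x_n\in\mathbb R^p\setminus\{0\}$ divided into a fixed number $k$ of classes. Class $a$ has $n_a=c_an$ members with a common law, and $a_i$ is the class of $x_i$.

*Assumption 1 (Data Model):* A vector $x$ of class $a$ has the same law as $-x$, and $\mathrm E[xx^{\mathsf T}]=C_a/p$ with $\operatorname{tr}C_a=p$. For a constant $\kappa$ and all smooth $F$,
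$$\operatorname{Var}F(x)\le\frac\kappa p\,\mathrm E\|\nabla F(x)\|^2 .$$

This covers $\mathcal N(0,C_a/p)$ with $\|C_a\|\le\kappa$, singular or not. It also covers the analogous models with Laplace or uniform coordinates, and their suitably normalized odd Lipschitz images. Since only $\bar x_i=x_i/\|x_i\|$ is used, each observation may further carry an arbitrary positive amplitude.

Put $C^\circ=\sum_ac_aC_a$, $C_a^\circ=C_a-C^\circ$, and
$$\gamma=n/p^2,\qquad s=\sqrt\gamma+\gamma .$$

*Assumption 2 (Growth Rate):* As $n\to\infty$, we have $p\to\infty$, $\liminf c_a>0$, $\gamma/s\to\varrho\in[0,1]$, $\frac1p\operatorname{tr}(C^\circ)^2\to\tau$, and
$$\|C_a^\circ\|_F^2=O(1+p/\sqrt n).$$
If $0<\varrho<1$, the eigenvalue distribution of $C^\circ$ converges to a law $\nu$.

The cases $\varrho=0$, $0<\varrho<1$ and $\varrho=1$ correspond to $n\ll p^2$, $n\asymp p^2$ and $n\gg p^2$. For $n\asymp p$, the bound on $\|C_a^\circ\|_F^2$ is the $O(\sqrt p)$ of [1].

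*Assumption 3 (Kernel Matrix):* $K=\{f(\|\bar x_i-\bar x_j\|^2)\}_{i,j=1}^n$, where $f$ is three times differentiable on $[0,4]$, with $f(2)>0$, $f'(2)=0$ and $f''(2)\ne0$. If $n/p$ is unbounded, $f^{(4)}(2)$ also exists.

Let $D=\operatorname{diag}(K1_n)$, $P=I_n-\frac1n1_n1_n^{\mathsf T}$ and $d=f(0)-f(2)$. The Laplacian and its rescaled version are
$$L=nD^{-\frac12}KD^{-\frac12}-n\frac{D^{\frac12}1_n1_n^{\mathsf T}D^{\frac12}}{1_n^{\mathsf T}D1_n},\qquad
\mathcal L=\frac{f(2)}{2f''(2)s}\Big[L-\frac{d}{f(2)+d/n}P\Big].$$
All results remain valid if $P$ is replaced here by the projector orthogonal to $D^{1/2}1_n$, in which case $\mathcal L$ and $L$ share their eigenvectors exactly.

*Theorem 1 (Random Matrix Equivalent):* Under Assumptions 1–3, $\|\mathcal L-s^{-1}P\Phi P\|\to0$ almost surely, where
$$\Phi_{ij}=\boldsymbol\delta_{i\ne j}\Big[(\bar x_i^{\mathsf T}\bar x_j)^2+\frac\theta p\,\bar x_i^{\mathsf T}\bar x_j\Big],\qquad\theta=-2\tau\frac{f'''(2)}{f''(2)} .$$

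A linear correction of this kind appears in [6] for a single population.

To describe the spectrum, draw a labelled vector $(a,x)$ from the mixture with weights $c_a$. Let $\mathcal A$ be the integral operator on $L^2$ of this law whose kernel is
$$\frac ns\Big[(\bar x^{\mathsf T}\bar x')^2+\frac\theta p\,\bar x^{\mathsf T}\bar x'\Big],$$
centered in each argument. On even functions, its nonzero eigenvalues are those of $\frac ns\operatorname{Cov}(\bar x\bar x^{\mathsf T})$; a related fourth-moment operator is used in [13] to test for mixtures. On odd functions, they are those of $\varrho\theta C^\circ$ up to $o(1)$. Denote by $\ell_1\ge\ell_2\ge\cdots$ the positive eigenvalues of $\mathcal A$, followed by zeros, and by $\varphi_j$ the orthonormal eigenfunctions.

The effect of sampling is encoded by
$$\Psi(t)=t+\int\frac{\vartheta(d\ell)}{t-\ell}=t+(1-\varrho)^2\iint\frac{2\lambda^2\lambda'^2}{t-2\varrho\lambda\lambda'}\,\nu(d\lambda)\nu(d\lambda'),$$
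where the second equality defines the finite measure $\vartheta$. For $\varrho=0$ this reads $\Psi(t)=t+\omega^2/t$ with $\omega=\sqrt2\,\tau$. For $\varrho=1$ it reads $\Psi(t)=t$. Set
$$t_+=\inf\{t>0:\ t>\sup\operatorname{supp}\vartheta,\ \Psi'(t)>0\},\qquad E_+=\Psi(t_+),$$
with values at $t_+$ understood as right limits.

*Theorem 2 (Eigenvalue Localization):* Under Assumptions 1–3, the eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$ of $\mathcal L$ satisfy the following almost surely.

(i) Their distribution converges weakly to the law $\mu$ with $\int\frac{\mu(dx)}{z-x}=1/t(z)$, where, for $z\in\mathbb C^+$, $t(z)$ is the unique solution in $\mathbb C^+$ of $\Psi(t)=z$. The right edge of $\mu$ is $E_+$.

(ii) For every fixed $j$,
$$\lambda_j-\Psi\big(\max(\ell_j,t_+)\big)\to0 .$$

Up to a shift, $\Psi$ is the classical spike map of sample covariance matrices [14], [15]. Note that the number of $\ell_j$ above $t_+$ is allowed to diverge.

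We turn to the unit eigenvectors $u_j$. Let $D_a$ be the diagonal projector on class $a$, and let $h_a=D_a1_n/\sqrt{n_a}$. As in [1], the quantities of interest are
$$\alpha_j^a=h_a^{\mathsf T}u_j,\qquad\sigma_{jl}^a=u_j^{\mathsf T}D_au_l-\alpha_j^a\alpha_l^a .$$
Call a fixed index $j$ *isolated* if $\liminf(\ell_j-t_+)>0$ and $\ell_j$ stays at a distance bounded below from the other $\ell_l$. Write $\mathrm E_a$ and $\operatorname{Cov}_a$ for moments within class $a$.

*Theorem 3 (Expression of Eigenvectors):* Under Assumptions 1–3, the following hold almost surely.

(i) If $j$ and $l$ are isolated, then for a suitable choice of signs
$$\alpha_j^a=\sqrt{c_a\Psi'(\ell_j)}\;\mathrm E_a\varphi_j+o(1),$$
$$\sigma_{jl}^a=c_a\Big[\boldsymbol\delta_{jl}\big(1-\Psi'(\ell_j)\big)+\sqrt{\Psi'(\ell_j)\Psi'(\ell_l)}\operatorname{Cov}_a(\varphi_j,\varphi_l)\Big]+o(1).$$

(ii) If $\limsup\ell_j\le t_+$ and $\Psi'(t_+)=0$, then $\alpha_j^a\to0$. The second condition is automatic when $\limsup\ell_j<t_+$.

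The term $\operatorname{Cov}_a$ is absent from [1]. It vanishes below the quadratic scale, where the eigenfunctions are asymptotically constant on classes.

*Corollary 1 (Universality for $n=o(p^2)$):* Let Assumptions 1–3 hold with $\varrho=0$. Suppose that $\{\frac{\sqrt n}p\sqrt{c_ac_b}\operatorname{tr}C_a^\circ C_b^\circ\}_{a,b}$ converges to a matrix with ordered eigenpairs $(\beta_j,v_j)$, and put $\beta_j=0$ for $j\ge k$. Then $\mu$ is the semi-circle law on $[-2\omega,2\omega]$, and almost surely $\lambda_n\to-2\omega$ and
$$\lambda_j\to\begin{cases}\beta_j+\omega^2/\beta_j,&\beta_j>\omega,\\2\omega,&\beta_j\le\omega.\end{cases}$$
For simple $\beta_j,\beta_l>\omega$,
$$\alpha_j^a\alpha_j^b\to\Big(1-\frac{\omega^2}{\beta_j^2}\Big)[v_jv_j^{\mathsf T}]_{ab},\qquad\sigma^a_{jl}-\boldsymbol\delta_{jl}\,c_a\frac{\omega^2}{\beta_j^2}\to0 .$$

When $n/p\to c_0$, the rescaled Laplacian of [1] is $\sqrt{c_0}\,\mathcal L+o(1)$. Theorems 2 and 3 of [1], for covariances of bounded norm, are thus the Gaussian proportional case of Corollary 1.

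## III. Application to Two Gaussian Classes

Take two Gaussian classes of equal size with $C_{1,2}=I_p\pm\Delta$. Here $\operatorname{tr}\Delta=0$, $\|\Delta\|\le1$, and $\|\Delta\|_F$ is bounded away from $0$ and $\infty$. Let $\delta_i$ be the eigenvalues of $\Delta$, and let $\chi$ be the root larger than $2\|\Delta\|^2$ of
$$\sum_i\frac{\delta_i^2}{\chi-2\delta_i^2}=1 .$$
Let $h=(h_1-h_2)/\sqrt2$ be the unit label vector.

*Corollary 2 (Quadratic Regime):* In this setting, let Assumption 3 hold, with $\gamma\to\gamma_0\in(0,\infty)$ and $\chi\to\chi_0$. The following hold almost surely.

(i) Suppose $\theta<2+\chi_0$, as is the case when $f'''(2)=0$. If $\gamma_0\chi_0^2\le2$, then $\lambda_1\to E_+$ and $h^{\mathsf T}u_1\to0$. Otherwise $\lambda_1\to\Psi(\varrho(2+\chi_0))>E_+$ and
$$(h^{\mathsf T}u_1)^2=\frac{1-2/(\gamma\chi^2)}{(2+\chi)\sum_i\delta_i^2/(\chi-2\delta_i^2)^2}+o(1).$$

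(ii) Suppose $\theta>2+\max(\chi_0,\sqrt{2/\gamma_0})$. Then for every fixed $j$, $\lambda_j\to\Psi(\varrho\theta)>E_+$ and $h^{\mathsf T}u_j\to0$.

As an illustration, let $\Delta=\operatorname{diag}(\delta,-\delta,0,\ldots,0)$ and $f'''(2)=0$, so that $\chi=4\delta^2$. The transition occurs at $n=p^2/(8\delta^4)$, and above it
$$(h^{\mathsf T}u_1)^2\to\Big(1-\frac1{8\gamma_0\delta^4}\Big)\frac{\delta^2}{1+2\delta^2}.$$
Extrapolating the threshold of [1] would ask for four times as many samples. Moreover $\ell_2\to\varrho(2+2\delta^2)$, so a second eigenvalue detaches when $\gamma_0>1/(2\delta^4)$. Its eigenfunction is asymptotically symmetric in the first two coordinates and carries no label information. The bound of $k-1$ isolated eigenvalues therefore fails at the quadratic scale.

## IV. Concluding remarks

Under Assumptions 1–3, the operator $\mathcal A$ and the function $\Psi$ govern the top of the spectrum at every growth rate. Corollary 2 also yields a design rule: when $n$ is comparable to $p^2$, choosing $f'''(2)=0$ in addition to $f'(2)=0$ removes a family of uninformative eigenvalues. For $0<\varrho<1$, eigenvalues below the bulk or inside its gaps are not treated here.

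## Appendix

### A. Conventions and moment bounds

We write $X=O_*(b)$ if $\|X\|_{L^q}\le\kappa_qb$ for every $q$, uniformly over indices and deterministic test objects, and $X=o_*(b)$ if each of these norms is $o(b)$. Such bounds extend by conditioning to independent random test objects.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$. We write $X\simeq X'$ if, for each $\epsilon>0$, $\|X-X'\|\le\epsilon$ w.o.p. This follows from a bound $O_*(n^{-c})$ with $c>0$, and it implies almost sure convergence. It can be checked along subsequences, so bounded deterministic quantities may be assumed convergent.

Two standard facts are used throughout. First, the Poincaré inequality applied to powers of $|F-\mathrm EF|$ gives
$$\|F-\mathrm EF\|_{L^q}\le\kappa_qp^{-1/2}\|\nabla F\|_{L^q},\qquad q\ge2.\tag{1}$$
Second, if $F^{(i)}$ does not depend on $x_i$, Burkholder's inequality gives
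$$F-F^{(i)}=O_*(b)\text{ for all }i\quad\Longrightarrow\quad F-\mathrm EF=O_*(\sqrt n\,b).\tag{2}$$

Put $\xi=x/\max(\|x\|,\frac12)$. This is an odd 2-Lipschitz function of $x$, so $\xi$ is symmetric and satisfies (1). For class $a$, let $S_a=\mathrm E\xi\xi^{\mathsf T}$ and $H_a=\xi^{\otimes3}-3\operatorname{sym}(S_a\otimes\xi)$. The fourth cumulant tensor of $\xi$ is $\mathcal K_a=\mathrm E[\xi\otimes H_a]$.

*Lemma 1:* For vectors $v$, symmetric matrices $U$ and symmetric 3-tensors $T$:

(i) $v^{\mathsf T}\xi=O_*(\|v\|/\sqrt p)$, $\ \|U\xi\|=O_*(\|U\|_F/\sqrt p)$, $\ \xi^{\mathsf T}U\xi-\operatorname{tr}US_a=O_*(\|U\|_F/p)$, and $\langle T,H_a\rangle=O_*(p^{-3/2}\|T\|_F)$.

(ii) $\|\mathcal K_a\|_F\lesssim p^{-3/2}$ and $\|pS_a-C_a\|_F\lesssim p^{-1/2}$.

(iii) Replacing $\bar x$ by $\xi$ changes $\mathcal A$ by $o(1)$ in norm. It changes the matrix of any bounded kernel by $o(s)$ w.o.p.

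*Proof:* The first bound in (i) is (1), and the second follows by Minkowski's inequality. The other two follow from (1), the gradients being $2U\xi$ and $3T(\xi\xi^{\mathsf T}-S_a,\cdot)$. By Cauchy–Schwarz, each of the $p$ slices of $\mathcal K_a$ has norm $O(p^{-2})$.

Similarly $\|x\|^2-1=O_*(p^{-1/2})$, so $\mathrm P(\|x\|<\frac12)=O(p^{-m})$ for all $m$. For $\|U\|_F=1$,
$$\operatorname{tr}U(C_a/p-S_a)=\operatorname{Cov}(\|x\|^2,\xi^{\mathsf T}U\xi)+O(p^{-2})=O(p^{-3/2}),$$
which completes (ii).

The claim on $\mathcal A$ follows from a Hilbert–Schmidt bound and $n/s\le p^2$. Finally, let $N$ count the indices with $\|x_i\|<\frac12$. If $n\le p^{10}$, then $N=0$ w.o.p. Otherwise Hoeffding's inequality gives $N/n\le p^{-5}+n^{-0.45}=o(p^{-4})$ w.o.p. The change in Frobenius norm is $O(\sqrt{nN})=o(\gamma)$. ∎

From now on $\mathcal A$ and $\Phi$ are built on $\xi$. Note that $\|S_a\|\lesssim1/p$, $\|pS_a-C^\circ\|_F=o(\sqrt p)$ and $ps\ge\sqrt n$.

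### B. Feature vectors

Let $S=\sum_ac_aS_a$. In $\mathrm{Sym}_p\oplus\mathbb R^p\oplus\mathbb R^k$, define
$$y_i=\Big(\frac{\xi_i\xi_i^{\mathsf T}-S}{\sqrt s},\ \frac{\xi_i}{\sqrt{ps}},\ \frac{e_{a_i}}{\sqrt n}\Big),\qquad Y=[y_1,\ldots,y_n].$$
Let $m_a=\mathrm E_ay$, $\Gamma_a=\mathrm E_ayy^{\mathsf T}$, $\Gamma=\sum_ac_a\Gamma_a$ and $M=n\Gamma$. Assumption 2 and Lemma 1 give $\|m_a\|^2\lesssim1/n$. Set
$$\Omega=\frac I{p^2s}+\sum_am_am_a^{\mathsf T},\qquad|v|^2=v^*\Omega v .$$
Then
$$v^{\mathsf T}y_i=O_*(|v|),\qquad\|\Omega\|+\|\Omega\|_F^2\lesssim1/n.\tag{3}$$
In particular $\Gamma_a\lesssim\Omega$, $\|M\|\lesssim1$ and $\|M\|_F\lesssim\sqrt n$. By Minkowski's inequality, $y_i^{\mathsf T}Ny_i=O_*(\operatorname{tr}\Omega N)$ for $N\succeq0$.

*Lemma 2:* Let $N$ and $J$ be deterministic and symmetric, with $\|J\|\lesssim1$.

(i) $\|\Gamma_a-\Gamma^\circ\|_F=o(n^{-1/2})$, where $\Gamma^\circ=\frac2{p^2s}(C^\circ\otimes C^\circ)\oplus0\oplus0$.

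(ii) $\|Y^{\mathsf T}NY\|_F=O_*(\|N\|_F)$ and $y_i^{\mathsf T}Ny_i-\operatorname{tr}\Gamma_{a_i}N=O_*(n^{-3/4}\|N\|_F)$.

(iii) Let $Y'$ consist of a fixed set of columns other than $y_i$, and put $g=Y'^{\mathsf T}Jy_i$. Then $\|g\|=O_*(1)$. If $Q$ is symmetric, depends only on the samples other than $x_i$, and satisfies $\|Q\|\le1$, then
$$g^{\mathsf T}Qg-\operatorname{tr}\Gamma_{a_i}JY'QY'^{\mathsf T}J=O_*(n^{-1/8}).$$

*Proof:* By symmetry of $\xi$,
$$\Gamma_a=m_am_a^{\mathsf T}+\Big[\frac{2S_a\otimes S_a+\mathcal K_a}{s}\oplus\frac{S_a}{ps}\oplus0\Big].$$
Thus (i) follows from Lemma 1 and $ps\ge\sqrt n$.

By (3), the off-diagonal entries of $Y^{\mathsf T}NY$ are $O_*(\|\Omega^{1/2}N\Omega^{1/2}\|_F)=O_*(\|N\|_F/n)$, and its diagonal entries are $O_*(\|N\|_F/\sqrt n)$. This proves the first half of (ii). In the same way, the entries of $g$ are $O_*(\|\Omega\|_F)$, so $\|g\|=O_*(1)$.

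Define the linear map $T$ by $Tv=\nabla_{\xi_i}(v^{\mathsf T}y_i)$. It satisfies $\|T\|\lesssim s^{-1/2}$ and $\|Tv\|=O_*(\|v\|/\sqrt{ps})$. The gradient of $y_i^{\mathsf T}Ny_i$ is $2TNy_i=O_*(\|N\|_F/\sqrt{ns})$, so (1) completes (ii).

The gradient of $g^{\mathsf T}Qg$ is $2VQg$, where $V$ has columns $V_j=TJy_j$. Since $\|y_j\|\lesssim s^{-1/2}$, we have $\|V_j\|=O_*(1/(s\sqrt p))$. For $j\ne l$, applying (3) to $y_j$ gives
$$V_j^{\mathsf T}V_l=y_j^{\mathsf T}JT^{\mathsf T}V_l=O_*\big((nps^3)^{-1/2}\big).$$
Hence
$$p^{-2}\|V\|^4\le p^{-2}\|V^{\mathsf T}V\|_F^2=O_*\Big(\frac n{(ps)^4}+\frac n{(ps)^3}\Big)=O_*(n^{-1/2}),$$
and (1) gives (iii). ∎

### C. The upper bound

Write $G(J)$ for $Y^{\mathsf T}JY$ with its diagonal set to zero.

*Proposition 1:* Let $J$ be deterministic, symmetric and of bounded norm, and let $A=M^{1/2}JM^{1/2}$. Fix $t>0$ with $t>\limsup\lambda_{\max}(A)$. For every $\epsilon>0$, w.o.p.,
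$$\lambda_{\max}(G(J))\le t+\tfrac1n\operatorname{tr}A^2(t-A)^{-1}+\epsilon .$$

*Proof:* We start from deterministic placeholders and exchange them one at a time for the $y_i$, preserving a positivity condition.

*Configurations.* Call a matrix $W$ with diagonal column weights $Z$ *admissible* if $Z-W^{\mathsf T}JW\succ0$. Associate with it
$$R=J+JW(Z-W^{\mathsf T}JW)^{-1}W^{\mathsf T}J\succeq J,$$
so that $v^{\mathsf T}Rv=\max_u[(v+Wu)^{\mathsf T}J(v+Wu)-u^{\mathsf T}Zu]$. Deleting columns or raising weights preserves admissibility and decreases $R$. By Schur complementation, appending a block $V$ with weights $Z_V$ preserves admissibility exactly when $Z_V-V^{\mathsf T}RV\succ0$. It then changes $R$ into
$$R+RV(Z_V-V^{\mathsf T}RV)^{-1}V^{\mathsf T}R.\tag{4}$$

*State $m$ at level $z$* consists of the columns $y_i$, $i\le m$, with weights $y_i^{\mathsf T}Jy_i+z$, and of the placeholder blocks $\Gamma_{a_i}^{1/2}$, $i>m$, with weight $t$. State $0$ has $WW^{\mathsf T}=M$ and is admissible with a fixed margin. State $n$ is admissible exactly when $z>\lambda_{\max}(G(J))$.

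Let $J_m$ be the matrix $R$ of the placeholders $i>m$ alone. The margin gives $0\preceq J_m-J\lesssim JMJ$. Hence $\|J_m\|\lesssim1$ and $\|J_m-J\|_F\lesssim\sqrt n$.

*The procedure.* Fix $\eta\in(0,1)$, put $N_a=\Gamma_a+\eta\Omega$, and use the potentials
$$\Theta_a(R)=\operatorname{tr}N_a(R-J)\ge0 .$$
Since $J_0-J=JM^{1/2}(t-A)^{-1}M^{1/2}J$, Lemma 2(i) gives
$$\Theta^*:=\max_a\Theta_a(J_0)=\tfrac1n\operatorname{tr}A^2(t-A)^{-1}+O(\eta)+o(1).$$
Let $t'=(1+\eta)^2t$ and $\varepsilon=n^{-1/24}$. Start at the level $z_0=t'+\Theta^*+2\eta$. Step $m$ has three parts.

1. Delete placeholder $m$.
2. As long as raising the level by $\varepsilon^2$ would lower $\operatorname{tr}\Omega R$ by more than $\varepsilon$, raise it. This terminates because $R\succeq J$.
3. Append $y_m$. If the result is not admissible, stop.

*Estimates for one step.* Let $R$ be the matrix after part 2, and let $R^+$ be its value after one more raise. Both depend only on $Y'=[y_1,\ldots,y_{m-1}]$. By construction and (4),
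$$R\succeq R^+,\qquad\operatorname{tr}\Omega(R-R^+)\le\varepsilon,\qquad R^+=J_m+J_mY'QY'^{\mathsf T}J_m,$$
with $\|Q\|\le\varepsilon^{-2}$. Apply (3) to $R-R^+$, Lemma 2(ii) to $J_m-J$, and Lemma 2(iii) to $R^+-J_m$. As $\varepsilon^{-2}n^{-1/8}=\varepsilon$, we obtain
$$y_m^{\mathsf T}(R-J)y_m\le\Theta_{a_m}(R)+O_*(\varepsilon).\tag{5}$$
Lemma 2(ii) also gives
$$\|\Omega^{\frac12}R\Omega^{\frac12}\|_F\le\varepsilon+O(n^{-\frac12})+\varepsilon^{-2}\|Y'^{\mathsf T}J_m\Omega J_mY'\|_F=O_*(\varepsilon).$$
Therefore $X_m^a=y_m^{\mathsf T}RN_aRy_m$ and its conditional mean $\bar X_m^a$ given $Y'$ are $O_*(\varepsilon^2)$. Set both to zero if step $m$ is not reached. Then, w.o.p., at every step reached the error in (5) is at most $\eta$, and $X_m^a,\bar X_m^a\le b:=\varepsilon^{3/2}$.

Since $e^u\le1+(1+\eta)u$ on $[0,\eta]$, the process
$$\exp\Big(\frac\eta b\sum_{i\le m}\big[\min(X_i^a,b)-(1+\eta)\bar X_i^a\big]\Big)$$
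is a supermartingale. Its maximal inequality shows that, w.o.p.,
$$\sum_{i\le m}\big[X_i^a-(1+\eta)\bar X_i^a\big]\le\eta t'\qquad\text{for all }m,a.\tag{6}$$

*Induction.* Work on these events, and suppose that all potentials are at most $\Theta^*+\eta$ before step $m$. By (5), the current level exceeds $y_m^{\mathsf T}(R-J)y_m$ by at least $t'$. So part 3 is admissible, and by (4) it increases $\Theta_a$ by at most $X_m^a/t'$.

Let $r_m$ be the number of raises in step $m$. If $r_m=0$, apply (4) with $V=\Gamma_{a_m}^{1/2}$. Because $R\succeq J$, we have $0\prec t-V^{\mathsf T}RV\preceq(1+\eta)t$ for large $n$. Part 1 has thus lowered $\Theta_a$ by at least $\bar X_m^a/((1+\eta)t)$. If $r_m\ge1$, part 2 has lowered it by at least $r_m\eta\varepsilon\ge r_m\eta\varepsilon/2+b/t$. In both cases, step $m$ changes $\Theta_a$ by at most
$$\frac{X_m^a-(1+\eta)\bar X_m^a}{t'}-\frac{r_m\eta\varepsilon}2 .$$
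Summing and using (6), we find after step $m$
$$0\le\Theta_a\le\Theta^*+\eta-\frac{\eta\varepsilon}2\sum_{i\le m}r_i .$$
The induction therefore reaches state $n$, with $O(1/(\eta\varepsilon))$ raises in total. The final level is $z_0+O(\varepsilon/\eta)$, and $\eta$ is arbitrary. ∎

### D. Resolvent equivalents

From here on, $J=I\oplus\theta I\oplus0$, $G=G(J)$ and $A=M^{1/2}JM^{1/2}$. Proposition 1 applied to $\pm J$ gives $\|G\|\lesssim1$ w.o.p.

Let $\mathcal F$ send $v$ to the function $\phi_v=\sqrt n\,v^{\mathsf T}y$ of $(a,x)$. Then $\mathcal F^*\mathcal F=M$ and $\mathcal A=\mathcal FJ\mathcal F^*$, so $\mathcal A$ and $A$ have the same nonzero eigenvalues. A unit eigenfunction with eigenvalue $\ell\ne0$ equals $\phi_v$ for some $v$ with $JMv=\ell v$ and $\|v\|\lesssim1/|\ell|$.

By Lemma 2(i) and a telescoping sum, for $m\ge2$,
$$\tfrac1n\operatorname{tr}A^m=\tfrac1n\operatorname{tr}(n\Gamma^\circ)^m+o(1)\to\int\ell^{m-2}\vartheta(d\ell).$$
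Here we used that the eigenvalues of $n\Gamma^\circ$ on $\mathrm{Sym}_p$ are $2\frac\gamma s\lambda_i(C^\circ)\lambda_j(C^\circ)$, $i\le j$. Consequently
$$\tfrac1n\textstyle\sum_{\ell\in\operatorname{spec}A}\ell^2\boldsymbol\delta_\ell\to\vartheta\quad\text{weakly}.\tag{7}$$

*Proposition 2:* Fix nonreal $z,z'$. Put $Q=(z-G)^{-1}$ and $t=t(z)$, extended by conjugation, and define $Q',t'$ likewise. For bounded real $u,v$,
$$\tfrac1n\operatorname{tr}Q\simeq1/t,\qquad u^{\mathsf T}YQY^{\mathsf T}v\simeq\langle\phi_u,(t-\mathcal A)^{-1}\phi_v\rangle.\tag{8}$$
If $v,v'$ are bounded, with $JMv=\ell v$ and $JMv'=\ell'v'$, then
$$v^{\mathsf T}YQ(D_a-c_aI)Q'Y^{\mathsf T}v'\simeq c_a\frac{\mathrm E_a[\phi_v\phi_{v'}]-\mathrm E[\phi_v\phi_{v'}]}{(t-\ell)(t'-\ell')}.\tag{9}$$

*Proof: Leaving one sample out.* We first claim that
$$\|\Omega^{1/2}JY\|=O_*(n^{-1/2}).\tag{10}$$
Take $N=nJ\Omega J$. Proposition 1 bounds $G(N)$ w.o.p., and Lemma 2(ii) bounds the diagonal of $Y^{\mathsf T}NY$ w.o.p. On the exceptional event, use $\|Y^{\mathsf T}NY\|_F=O_*(\sqrt n)$. This proves (10).

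Let $Q^{(i)}$ be the resolvent with index $i$ removed, padded with zeros, and let $g_i$ be the $i$-th column of $G$. Then
$$Q=Q^{(i)}+Q_{ii}(e_i+Q^{(i)}g_i)(e_i+Q^{(i)}g_i)^{\mathsf T},\qquad Q_{ii}^{-1}=z-g_i^{\mathsf T}Q^{(i)}g_i.\tag{11}$$
Put $B=YQY^{\mathsf T}$, $B^{(i)}=YQ^{(i)}Y^{\mathsf T}$ and $\zeta_i(v)=y_i^{\mathsf T}(v+JB^{(i)}v)$. Since $\|Y^{\mathsf T}v\|=O_*(\sqrt n|v|)$, (3) and (10) give $\zeta_i(v)=O_*(|v|)$. By (11) and (2), for arbitrary complex $u,v$,
$$(QY^{\mathsf T}v)_i=Q_{ii}\zeta_i(v),\qquad u^{\mathsf T}(B-B^{(i)})v=Q_{ii}\zeta_i(u)\zeta_i(v)=O_*(|u||v|),$$
$$u^{\mathsf T}(B-\mathrm EB)v=O_*(\sqrt n|u||v|),\qquad u^{\mathsf T}Bv=O_*(n|u||v|).\tag{12}$$

These bounds can be summed over a spectral decomposition $N=\sum_l\pi_lo_lo_l^{\mathsf T}$, using
$$\textstyle\sum_l|\pi_l|\,|Jo_l|^2\lesssim\|N\|_F/\sqrt n.\tag{13}$$
Do so for $N=\Gamma_a$ and for $N=\Gamma_a-\Gamma$. Together with Lemma 2(i) and (iii), this yields
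$$g_i^{\mathsf T}Q^{(i)}g_i=\varsigma+o_*(1),\qquad\varsigma=\mathrm E\operatorname{tr}\Gamma JBJ .$$
Take $z\in\mathbb C^+$. Then $t_n=z-\varsigma$ is bounded, $\operatorname{Im}t_n\ge\operatorname{Im}z$, and $Q_{ii}=1/t_n+o_*(1)$. Since $\operatorname{tr}Q-\operatorname{tr}Q^{(i)}=O_*(1)$, (2) gives $\frac1n\operatorname{tr}Q\simeq1/t_n$.

*The fixed point.* We have $u^{\mathsf T}Bv=\sum_i(u^{\mathsf T}y_i)Q_{ii}\zeta_i(v)$. Taking expectations and using (12),
$$t_nu^{\mathsf T}\mathrm E[B]v=u^{\mathsf T}M(v+J\mathrm E[B]v)+o(n|u||v|),$$
uniformly in $u,v$. Replace $u$ by
$$(t_n-JM)^{-1}u=t_n^{-1}\big(u+JM^{1/2}(t_n-A)^{-1}M^{1/2}u\big),$$
whose $|\cdot|$-norm is $O(|u|)$. This gives
$$u^{\mathsf T}\mathrm E[B]v=u^{\mathsf T}M^{1/2}(t_n-A)^{-1}M^{1/2}v+o(n|u||v|).\tag{14}$$
By (13), $\varsigma=\frac1n\operatorname{tr}A^2(t_n-A)^{-1}+o(1)$. By (7), every limit point of $t_n$ solves $\Psi(t)=z$.

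Any solution in $\mathbb C^+$ satisfies
$$\frac{\operatorname{Im}z}{\operatorname{Im}t}=1-\int\frac{\vartheta(d\ell)}{|t-\ell|^2}>0.\tag{15}$$
Two distinct solutions $t,\tilde t$ would give $\int\frac{\vartheta(d\ell)}{(t-\ell)(\tilde t-\ell)}=1$, which contradicts (15) by Cauchy–Schwarz. Hence $t_n\to t(z)$, and (8) follows from (12) and (14).

*Two resolvents.* Let $r=QY^{\mathsf T}v$ and $r'=Q'Y^{\mathsf T}v'$. By (11), $r=r^{(i)}+r_i(e_i+Q^{(i)}g_i)$ with $r_i=O_*(n^{-1/2})$. By (10), $g_i^{\mathsf T}w=O_*(n^{-1/2})$ whenever $w=O_*(1)$ does not depend on $x_i$. Removing sample $i$ thus changes $r^{\mathsf T}D_ar'$ by $O_*(1/n)$. By (2), it suffices to compute expectations.

Put $b=v+JBv$, and define $b^{(i)}$ and $b'$ similarly. Summing (12) over the columns of $J\Omega^{1/2}$ gives $|b-b^{(i)}|=O_*(1/n)$. Hence, for $i$ in class $a$,
$$n\,\mathrm E[r_ir_i']=\frac n{tt'}\,\mathrm E[b^{\mathsf T}\Gamma_ab']+o(1).$$
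Testing (14) against $u=J\Omega^{1/2}o$ with $\|o\|=1$ gives $|\mathrm Eb-tv/(t-\ell)|=o(n^{-1/2})$. Moreover, (12) and (13) give
$$\big|\mathrm E(b-\mathrm Eb)^{\mathsf T}(\Gamma_a-\Gamma)(b'-\mathrm Eb')\big|\lesssim\|\Gamma_a-\Gamma\|_F/\sqrt n=o(1/n).$$
Therefore
$$n\,\mathrm E[r_ir_i']=\frac{\mathrm E_a[\phi_v\phi_{v'}]}{(t-\ell)(t'-\ell')}+\varpi+o(1),$$
where $\varpi$ does not depend on the class. This term cancels in $\mathrm E[r^{\mathsf T}(D_a-c_aI)r']$, which proves (9). ∎

### E. Proof of Theorem 1

For $w\in[-1,1]$, write
$$\frac{f(2-2w)-f(2)}{2f''(2)}=w^2+\frac\theta pw+\psi(w),\qquad\psi(w)=\frac\theta{3\tau}\Big(w^3-\frac{3\tau}pw\Big)+r(w).$$
Here $r'(w)=o(w^2)$ at $0$, and $|r'(w)|\lesssim w^2$ throughout. Take $w=\xi^{\mathsf T}\xi'$, with $\xi,\xi'$ independent and of classes $a,b$.

*Population bound.* We claim that, for a constant $\beta=O(p^{-2})$ independent of $a,b$, the kernel $\psi(w)-\beta$ has operator norm $o(s/n)$ between the $L^2$ spaces of the two classes. Note that $s/n\ge p^{-2}$.

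For the cubic part, substitute $\xi^{\otimes3}=H_a+3\operatorname{sym}(S_a\otimes\xi)$. Against unit tensors, the two terms have $L^2$ norms $O(p^{-3/2})$ and $O(p^{-1})$. So, up to a kernel of operator norm $O(p^{-5/2})$,
$$w^3=3\operatorname{tr}(S_aS_b)\,w+6\,\xi^{\mathsf T}S_bS_a\xi'.$$
A kernel $\xi^{\mathsf T}N\xi'$ has norm $O(\|N\|/p)$, and $p\operatorname{tr}S_aS_b\to\tau$. Thus $w^3-3\tau w/p$ has norm $o(p^{-2})$.

For $r$, let $\mathrm E'$ integrate over $\xi'$, and let $\mathrm E'\phi(\xi')^2=1$. The Poincaré inequality and $\|S_b\|\lesssim1/p$ give
$$\operatorname{Var}\mathrm E'[r(w)\phi]\lesssim\frac1p\mathrm E\big\|\mathrm E'[r'(w)\phi\,\xi']\big\|^2\lesssim\frac1{p^2}\sup_{\|v\|\le1}\mathrm E\,r'(\xi^{\mathsf T}v)^2=o(p^{-4}).$$
The same holds with the classes exchanged. Hence $r(w)-\mathrm Er(w)$ has norm $o(p^{-2})$.

If $n=O(p)$, then $\mathrm Er(w)=o(p^{-3/2})=o(s/n)$, and we take $\beta=0$. Otherwise $r(w)=r_4w^4+o(w^4)$. Since $\mathrm E\xi^{\otimes4}=3\operatorname{sym}(S_a\otimes S_a)+\mathcal K_a$, Lemma 1 gives $\mathrm Ew^4=3\tau^2/p^2+o(p^{-2})$. We then take $\beta=3r_4\tau^2/p^2$. This proves the claim.

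*Sample bound.* Let $\mathsf k=(\psi-\beta)/s$. This kernel has operator norm $o(1/n)$. Its values are $O_*(n^{-3/4})$, because $s\ge\gamma^{3/4}$. We bound its zero-diagonal matrix $H$ by decoupling, as in [17].

We use Rudelson's inequality [16] in the following form. For at most $n$ independent vectors $X_i$ in a Hilbert space, with $b=\sqrt{\log n}\,\|\max_i\|X_i\|\|_{L^{2q}}$,
$$\Big\|\,\big\|\textstyle\sum_i(X_i\otimes X_i-\mathrm EX_i\otimes X_i)\big\|\,\Big\|_{L^q}\le\kappa_q\Big(b\big\|\sum_i\mathrm EX_i\otimes X_i\big\|^{1/2}+b^2\Big).$$
The factor $\log n$ arises because, after symmetrization, one works in the span of the $X_i$.

Fix an index set $I$. Apply the inequality to the columns of the block $H_{I,I^c}$, conditionally on $(\xi_i)_{i\in I}$. Their total conditional second moment is the Gram matrix of the functions $\mathsf k(\xi_i,\cdot)$, $i\in I$, in $L^2(\sum_{j\notin I}\operatorname{law}\xi_j)$. Apply the inequality again to these functions, whose total second moment has norm $o(1)$. In both applications the vectors have norm $O_*(n^{-1/4})$. Thus
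$$\|H_{I,I^c}\|^2\le o(1)+O_*(n^{-1/5}),$$
uniformly in $I$ and with a deterministic $o(1)$. Since $H$ is four times the average of these zero-padded blocks over all $I$, we get $H\simeq0$.

*Normalization.* Write $K=f(2)1_n1_n^{\mathsf T}+dI+2f''(2)E$. By the above and Lemma 1(iii), $(E-\Phi-\beta1_n1_n^{\mathsf T})/s\simeq0$. Put $\bar m=(S/\sqrt s,0,0)$ and $g=Y^{\mathsf T}\bar m$. Both $\|\bar m\|^2$ and the entries of $g$ are $O(1/(ps))$, so
$$\Phi/s=G+g1_n^{\mathsf T}+1_ng^{\mathsf T}+\|\bar m\|^21_n1_n^{\mathsf T}+o(1).$$
Hence $PEP/s\simeq P\Phi P/s\simeq PGP$. By (2) and (3), $\|g\|^2\lesssim1/(ps)$ w.o.p. With $e=1_n/\sqrt n$, it follows that, w.o.p.,
$$\|PEe\|^2/n\lesssim s^2/n+s/p=o(s).$$

Next, $|E_{ij}|\lesssim(\bar x_i^{\mathsf T}\bar x_j)^2$ for $j\ne i$. Given $x_i$, these terms are independent and $O_*(1/p)$. So, w.o.p.,
$$D/n=(f(2)+d/n)I+O(1/p).$$
Finally,
$$L=\Big(\frac Dn\Big)^{-\frac12}\Big[PKP-\frac{PKee^{\mathsf T}KP}{e^{\mathsf T}Ke}\Big]\Big(\frac Dn\Big)^{-\frac12},$$
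and the bracket equals $dP+2f''(2)PEP+o(s)$ w.o.p. Since $1/p=o(\min(1,s))$, we conclude that
$$\mathcal L\simeq s^{-1}P\Phi P\simeq PGP.\tag{16}$$
The projector orthogonal to $D^{1/2}1_n$ is $P+O(1/p)$, so using it in the definition of $\mathcal L$ leaves (16) intact. ∎

### F. Proofs of Theorems 2 and 3

*Bulk.* Convergence to a compactly supported $\mu$ follows from (8), (16) and $\|G\|\lesssim1$, because $PGP-G$ has rank at most two.

Let $E_*$ be the right edge of $\mu$. On $(E_*,\infty)$, the function $t(\cdot)$ is analytic with positive derivative, and its image is some $(t_*,\infty)$ with $t_*\ge0$. Its local inverses continue $\Psi$ analytically with real values. So $\vartheta$ has no mass on $(t_*,\infty)$, $\Psi'>0$ there, and $E_*=\Psi(t_*)$. In particular $t_+\le t_*$.

Conversely, near any $t>t_+$, the function $\Psi$ has a local inverse that preserves $\mathbb C^+$. By uniqueness this inverse is $t(\cdot)$, so $\mu$ has no mass near $\Psi(t)$. Hence $t_*=t_+$ and $E_*=E_+$.

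*Upper bound on $\lambda_j$.* Pass to a subsequence along which the relevant $\ell_l$ converge. When $\lim\ell_l>0$, write $\varphi_l=\phi_{v_l}$ and $w_l=Y^{\mathsf T}v_l$. Fix $t>\max(\lim\ell_j,t_+)$, and put
$$J'=J-\sum_{l:\ \lim\ell_l\ge t}\ell_lv_lv_l^{\mathsf T}.$$
The sum has fewer than $j$ terms, and it replaces the corresponding eigenvalues of $A$ by zero. The entries of $w_l$ are $O_*(n^{-1/2})$, so $G\simeq G(J')+\sum_l\ell_lw_lw_l^{\mathsf T}$. Weyl's inequality, Proposition 1 and (7) give $\lambda_j(G)\le\Psi(t)+\epsilon$ w.o.p. By interlacing, $\lambda_j(PGP)\le\max(\lambda_j(G),0)$. Letting $t$ decrease gives the upper bound in Theorem 2(ii).

*Lower bound on $\lambda_j$.* If $\lim\ell_j\le t_+$, the bulk limit suffices. Otherwise, (8) gives
$$w_l^{\mathsf T}Qw_{l'}\simeq\frac{\boldsymbol\delta_{ll'}}{t(z)-\ell_l},\qquad l,l'\le j .$$
On $(E_+,\infty)$, the measure with transform $1/(t(z)-\ell_l)$ is a single atom at $\Psi(\ell_l)$, of mass $\Psi'(\ell_l)$.

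Choose a continuous $F$, compactly supported in $(E_+,\infty)$ and equal to $1$ near these atoms. Put $\hat w_l=F(G)w_l/\sqrt{\Psi'(\ell_l)}$. The functions $x\mapsto(z-x)^{-1}$ span a dense subspace of $C_0(\mathbb R)$, so
$$\hat w_l^{\mathsf T}\hat w_{l'}\simeq\boldsymbol\delta_{ll'},\qquad G\hat w_l\simeq\Psi(\ell_l)\hat w_l .$$
We have $h_a=Y^{\mathsf T}(0,0,e_a/\sqrt{c_a})$. Hence (8) gives $h_a^{\mathsf T}Qw_l\simeq\sqrt{c_a}\,\mathrm E_a[\varphi_l]\,w_l^{\mathsf T}Qw_l$, and by density
$$h_a^{\mathsf T}\hat w_l\simeq\sqrt{c_a\Psi'(\ell_l)}\;\mathrm E_a\varphi_l.\tag{17}$$
Since $\mathrm E\varphi_l=0$, this gives $e^{\mathsf T}\hat w_l\simeq0$. By (16), $\hat w_1,\ldots,\hat w_j$ are asymptotically orthonormal approximate eigenvectors of $\mathcal L$. The min–max principle completes the proof of Theorem 2.

*Isolated eigenvectors.* If $j$ is isolated, Theorem 2 separates $\lambda_j$ from the other eigenvalues. So $u_j\simeq\hat w_j$ up to sign, and (17) gives $\alpha_j^a$.

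In (9), replace $1/(t-\ell_j)$ by $w_j^{\mathsf T}Qw_j$ and $1/(t'-\ell_l)$ by $w_l^{\mathsf T}Q'w_l$. By bilinearity and density, both resolvents may then be replaced by $F(G)$. This gives
$$\hat w_j^{\mathsf T}(D_a-c_aI)\hat w_l\simeq c_a\sqrt{\Psi'(\ell_j)\Psi'(\ell_l)}\,\big(\mathrm E_a[\varphi_j\varphi_l]-\boldsymbol\delta_{jl}\big),$$
and Theorem 3(i) follows.

*Eigenvectors below the threshold.* Let $h\perp e$ be a unit vector with entries $\phi(a_i)/\sqrt n$. Since $\mathcal A1=0$, (8) gives $e^{\mathsf T}Qe\simeq1/t$ and $e^{\mathsf T}Qh\simeq0$. Thus
$$h^{\mathsf T}(z-\mathcal L)^{-1}h\simeq h^{\mathsf T}Qh-\frac{(e^{\mathsf T}Qh)^2}{e^{\mathsf T}Qe}\simeq\langle\phi,(t(z)-\mathcal A)^{-1}\phi\rangle .$$
If $\lambda_j\to\lambda$, it follows that for each $\eta>0$, almost surely,
$$\limsup(h^{\mathsf T}u_j)^2\le\eta\limsup\big|\langle\phi,(t(\lambda+\imath\eta)-\mathcal A)^{-1}\phi\rangle\big|.\tag{18}$$

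Under the conditions of Theorem 3(ii), $\vartheta\ne0$, so $\lambda=E_+\ge t_+>0$. The right side of (18) is at most $\eta/\operatorname{Im}t(E_+ +\imath\eta)$. As $\eta\to0$, dominated convergence gives $t(E_+ +\imath\eta)\to t_+$. By (15) and Fatou's lemma, the bound then has upper limit at most $\Psi'(t_+)=0$. Also $e^{\mathsf T}u_j\to0$, because $\mathcal Le\to0$. Hence $\alpha_j^a\to0$.

Finally, (7) implies $\liminf\ell_j\ge\sup\operatorname{supp}\vartheta$. If $\limsup\ell_j<t_+$, then $t_+$ is positive and lies strictly beyond this support, so $\Psi'(t_+)=0$ by continuity. ∎

### G. Proofs of the corollaries

*Corollary 1.* By Lemma 1, $\operatorname{Var}_a\phi_v\lesssim\frac\gamma s\|v\|^2=o(\|v\|^2)$. So $\mathcal A$ is within $o(1)$ of the operator whose kernel depends on the classes only and equals
$$nm_a^{\mathsf T}Jm_b=\frac{\sqrt n}p\operatorname{tr}C_a^\circ C_b^\circ+o(1).$$
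Thus $\ell_j\to\beta_j$. For simple $\beta_j>0$, $\varphi_j$ is asymptotically the function $a\mapsto[v_j]_a/\sqrt{c_a}$, with $v_j$ as in the corollary. Theorems 2 and 3 now apply with $\Psi(t)=t+\omega^2/t$ and $t_+=\omega$.

The negative eigenvalues of $A$ are $o(1)$. Proposition 1 for $-J$ and $t=\omega$ therefore gives $\liminf\lambda_n\ge-2\omega$, and the bulk limit gives the reverse inequality. ∎

*Corollary 2.* Let $\|U\|_F=1$ and $U_a=U-\frac1p\operatorname{tr}(UC_a)I$. In class $a$, Lemma 1 gives $\bar x^{\mathsf T}U_a\bar x=O_*(1/p)$. Since $\|x\|^2=1+O_*(p^{-1/2})$,
$$\bar x^{\mathsf T}U\bar x=\tfrac1p\operatorname{tr}UC_a+x^{\mathsf T}U_ax+O_*(p^{-3/2}).$$
The middle term is centered, with Gaussian variance $2p^{-2}\operatorname{tr}(C_aU_aC_aU_a)$. Let $\Pi$ be the projector on traceless matrices, so that $\|U_a-\Pi U\|_F\to0$. Adding the within-class and between-class variances gives, in operator norm,
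$$\frac ns\operatorname{Cov}(\bar x\bar x^{\mathsf T})=\varrho\,(2\Pi+\mathcal D)+o(1),\qquad\mathcal DU=2\Delta U\Delta+\operatorname{tr}(\Delta U)\Delta .$$
Note that $\mathcal D(I/\sqrt p)\to0$.

The operator $\mathcal D$ is a positive rank-one perturbation of an operator of norm $2\|\Delta\|^2$. Its top eigenvalue is $\chi\ge3\|\Delta\|^2$, and all others are at most $2\|\Delta\|^2$. The top unit eigenmatrix $U$ is proportional to $\Delta(\chi-2\Delta^2)^{-1}$, so
$$(\operatorname{tr}U\Delta)^{-2}=\sum_i\frac{\delta_i^2}{(\chi-2\delta_i^2)^2}.$$
The top even eigenvalue of $\mathcal A$ is therefore $\varrho(2+\chi)+o(1)$. Its eigenfunction has class means $\pm\operatorname{tr}(U\Delta)/\sqrt{2+\chi}+o(1)$. The odd part contributes $p$ eigenvalues equal to $\varrho\theta+o(1)$.

Here $\Psi(t)=t+2(1-\varrho)^2/(t-2\varrho)$ and $\varrho/(1-\varrho)=\sqrt{\gamma_0}$. Hence
$$t_+=\varrho\big(2+\sqrt{2/\gamma_0}\big),\qquad\Psi'(t_+)=0,\qquad\Psi'(\varrho(2+\chi))=1-\frac2{\gamma_0\chi^2}.$$
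Part (i) follows from Theorems 2 and 3.

In part (ii), $\ell_j\to\varrho\theta>t_+$ for every fixed $j$, which gives the limit of $\lambda_j$. The label function is even in $x$, and the even spectrum of $\mathcal A$ stays away from $\varrho\theta$. The right side of (18) is thus $O(\eta)$, and $h^{\mathsf T}u_j\to0$. ∎

## References

[1] R. Couillet and A. Kammoun, "Random matrix improved subspace clustering," *Asilomar Conference on Signals, Systems and Computers*, 2016.

[2] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electronic Journal of Statistics*, vol. 10, 2016.

[3] A. Kammoun and R. Couillet, "Covariance discriminative power of kernel clustering methods," *Electronic Journal of Statistics*, vol. 17, 2023.

[4] Y. M. Lu and H.-T. Yau, "An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings," arXiv:2205.06308.

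[5] D. Kogan, S. Nandy, and J. Huang, "Extremal eigenvalues of random kernel matrices with polynomial scaling," arXiv:2410.17515.

[6] P. Pandit, Z. Wang, and Y. Zhu, "Universality of kernel random matrices and kernel regression in the quadratic regime," arXiv:2408.01062.

[7] C. Cranston, Z. Wang, T. Kemp, and M. W. Mahoney, "Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data," arXiv:2605.29669.

[8] Z. Fan, R. Ma, E. Paquette, and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960.

[9] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440.

[10] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM Journal on Computing*, vol. 41, 2012.

[11] N. Srivastava and R. Vershynin, "Covariance estimation for distributions with $2+\varepsilon$ moments," *Annals of Probability*, vol. 41, 2013.

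[12] D. Chafaï and K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," *Probability Theory and Related Fields*, vol. 170, 2018.

[13] M. T. Boedihardjo, J. Kileel, and V. Tombs, "Testing the mixture model hypothesis via spectral gap," arXiv:2603.03245.

[14] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Annals of Probability*, vol. 33, 2005.

[15] Z. Bai and J. Yao, "On sample eigenvalues in a generalized spiked population model," *Journal of Multivariate Analysis*, vol. 106, 2012.

[16] M. Rudelson, "Random vectors in the isotropic position," *Journal of Functional Analysis*, vol. 164, 1999.

[17] C. Kaushik, J. Romberg, and V. Muthukumar, "A general technique for approximating high-dimensional empirical kernel matrices," arXiv preprint, 2025.
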